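\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Hu}{\mathcal{H}_u}
\newcommand{\Cz}{\mathcal{C}_{\epsilon_0}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bd}{\bm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Elementary Proofs of Measure Equivalence and Mean-Field Optimality
for the Variational Inverting Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference for inverse problems of partial differential equations works with probability measures on function spaces, where two natural measures are often mutually singular. For their Variational Inverting Network (VINet), Jia, Wu, Li and Meng showed that a Gaussian approximate posterior with covariance $(a(x)+\delta A^{\alpha/2})^{-2}$ is equivalent to the Gaussian prior. Their proof, and the shorter ones that can be drawn from the literature, depend on the Feldman--H\'ajek theorem or on its proof. We give a complete proof in about a page. The two covariances determine a pair of biorthogonal sequences, and one orthogonal projection bounds the symmetrized Kullback--Leibler divergence of the finite-dimensional marginals by the distance between these sequences. A scalar inequality then compares the null sets. The theorems of Feldman--H\'ajek, Kakutani and Cameron--Martin are not used, and the restrictions on the dimension, the boundary and the eigenfunctions are removed. We also derive the other principal theorem behind VINet, on the existence and form of the mean-field optimum, from one identity and the maximization of a function of finitely many variables.
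\end{abstract}

\noindent\textbf{Keywords:} equivalence of Gaussian measures, infinite-dimensional variational inference, inverse problems, biorthogonal sequences, mean-field approximation

\section{Introduction}\label{sec:intro}

In imaging and geophysical exploration, an unknown source or coefficient of a partial differential equation has to be recovered from finitely many noisy measurements. The Bayesian approach describes the remaining uncertainty by a posterior measure on a space of functions \citep{Stuart2010,Dashti2017}. Since sampling this measure is expensive, variational inference replaces it by a tractable measure that is close in Kullback--Leibler (KL) divergence \citep{Pinski2015,Jia2021}.

The Variational Inverting Network (VINet) of \citet{Jia2023} lets neural networks generate the tractable measure from the data. It is justified by two theorems. The \emph{mean-field theorem} (Subsection 2.2 of that paper, where it is called the key theorem) identifies the form of the best product approximation. The \emph{equivalence theorem} (Subsection 2.4) shows that the Gaussian measure generated by the network has the same null sets as the prior, so that the training objective makes sense. The equivalence theorem has by far the longest proof in that paper and is our main concern, but we reprove both.

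Regarding equivalence, the standard tool is the theorem of \citet{Feldman1958} and \citet{Hajek1958b}, in the form of \citet[Theorem 2.25]{DaPrato2014}. \citet{Jia2023} check its conditions through several pages of series estimates. The shortest route that we know uses \citet[Corollary 2.4]{Bolin2023}, who restate those conditions for covariances that are inverse powers of operators; see Remark \ref{rem:compare}. Equally close is \citet[Proposition 2.3]{Pasemann2025}, where the Hellinger distance of centered Gaussian measures is bounded by the same Hilbert--Schmidt quantity that appears below, and equivalence is obtained by following the proof of the Feldman--H\'ajek theorem. The criterion of \citet{Zhao2024} for functional normalizing flows concerns perturbations with finite-dimensional range, which excludes the multiplication operators considered here.

For the mean-field theorem, \citet{Jia2023} verify four integral conditions and apply a modified version of the general theory of \citet{Jia2021}. That theory obtains a minimizer by weak compactness, following \citet{Pinski2015}, and then determines its form by the calculus of variations.

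Thus two bodies of general theory stand behind the existing proofs.
\begin{enumerate}
\item The passage from covariance operators to null sets is left to the Feldman--H\'ajek theorem. Its textbook proof diagonalizes a compact operator, expands both measures in the new basis, applies a product criterion of the type found by \citet{Kakutani1948}, and handles the means by the Cameron--Martin theorem.
\item The existence of the mean-field optimum is left to compactness, lower semicontinuity and closedness arguments in a space of measures.
\end{enumerate}

We show that neither is needed. Two earlier ideas guide our proofs. The first, due to \citet{Hajek1958a}, is that equivalence follows from a uniform bound on the symmetrized KL divergences of finite-dimensional marginals; see also \citet{Shepp1966}. The second is to eliminate one factor from a mean-field problem, as in the collapsed bounds of \citet{King2006} and \citet{Hensman2012}; the resulting identity is of the Pythagorean type studied by \citet{Csiszar1975}. Everything that we use from these ideas is proved below. Our contributions are the following.
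\begin{enumerate}
\item We prove the equivalence theorem directly in the eigenbasis of the prior. The simplifying device is an explicit biorthogonal pair, through which a single projection controls both the inverse marginal covariance and the shift of the mean.
\item The same proof gives an explicit inequality between the two measures. It asks nothing of the eigenvalues beyond nonnegativity and a finite trace of the prior covariance, and nothing of the eigenfunctions beyond their being an orthonormal basis.
\item We prove the mean-field theorem by reducing it exactly to the maximization of one function of the expected noise precisions. This also describes all minimizers.
\end{enumerate}

Section \ref{sec:theory} contains the statements: the model is fixed in Subsection \ref{sec:bayes}, the mean-field theorem is given in Subsection \ref{sec:vi}, and the equivalence theorem in Subsection \ref{sec:param}. Section \ref{sec:examples} discusses two examples and Section \ref{sec:conclusion} concludes. The two proofs, which can be read independently, are in the Appendix.

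\section{Theory of the Variational Inverting Network}\label{sec:theory}

The setting is that of \citet{Jia2023}. The data and the network weights are fixed throughout, so the outputs of the networks are treated as given functions.

\subsection{The Bayesian model}\label{sec:bayes}

Let $\Hu$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The data are $\bd=Hu+\bm{\epsilon}$, where $H:\Hu\to\R^{N_d}$ is bounded and linear, and the noise has independent centered Gaussian components with unknown variances $\bs=(\sigma_1,\dots,\sigma_{N_d})$. The prior is $\mu_0=\mu_0^u\otimes\mu_0^{\bs}$ with
\begin{align*}
\mu_0^u=\mathcal{N}(\bar u_0,\mathcal{C}_0),\qquad
\mu_0^{\bs}=\prod_{i=1}^{N_d}\IG(\alpha_i^0,\beta_i^0).
\end{align*}
Here $\mathcal{C}_0$ is symmetric, positive definite and of trace class, $\alpha_i^0,\beta_i^0>0$, and $\IG(\gamma,\beta)$ has density $\beta^{\gamma}\Gamma(\gamma)^{-1}\sigma^{-\gamma-1}e^{-\beta/\sigma}$ on $(0,\infty)$. Under $\IG(\gamma,\beta)$ the mean of $1/\sigma$ is $\gamma/\beta$. With $r_i(u)=(d_i-(Hu)_i)^2$, the posterior $\mu^{\bd}$ is given by
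\begin{align}\label{eq:bayes}
\frac{d\mu^{\bd}}{d\mu_0}=\frac{e^{-\Phi}}{Z_{\bd}},\qquad
\Phi(u,\bs)=\frac12\sum_{i=1}^{N_d}\Big(\frac{r_i(u)}{\sigma_i}+\log\sigma_i\Big).
\end{align}
The normalizing constant satisfies $0<Z_{\bd}<\infty$ because $0<e^{-\Phi}\le\prod_i\sigma_i^{-1/2}$.

\subsection{The mean-field approximation}\label{sec:vi}

Consider probability measures $\nu^u$ and $\nu^{\bs}$ that are equivalent to the respective priors, written as
\begin{align}\label{eq:potentials}
\nu^u(du)\propto e^{-\Phi_u(u)}\mu_0^u(du),\qquad
\nu^{\bs}(d\bs)\propto e^{-\Phi_{\bs}(\bs)}\mu_0^{\bs}(d\bs).
\end{align}
Fix a Hilbert space $\mathcal{Z}_u$ of full $\mu_0^u$-measure that is continuously embedded in $\Hu$, and a number
\begin{align}\label{eq:eps}
0<\epsilon_*\le\min_i\min\{\alpha_i^0+\tfrac12,\ \beta_i^0\}.
\end{align}
The admissible classes are as follows.
\begin{itemize}
\item $\nu^u\in\mathcal{A}_u$ if $\Phi_u$ is bounded above on every set $\{1/N\le\|u\|_{\mathcal{Z}_u}\le N\}$, and $\|u\|^2$ is $\nu^u$-integrable.
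\item $\nu^{\bs}\in\mathcal{A}_{\bs}$ if $\Phi_{\bs}$ is bounded above on every cube $[1/N,N]^{N_d}$, and $\sigma_i^{\epsilon}$ and $e^{\epsilon/\sigma_i}$ are $\nu^{\bs}$-integrable for all $i$ and all $0\le\epsilon<\epsilon_*$.
\end{itemize}

\begin{theorem}\label{thm:mf}
The divergence $\KL(\nu^u\otimes\nu^{\bs}\,\|\,\mu^{\bd})$ attains its minimum over $\mathcal{A}_u\times\mathcal{A}_{\bs}$. Every minimizer has the form \eqref{eq:potentials} with
\begin{align}\label{eq:fixed}
\Phi_u(u)=\int\Phi(u,\bs)\,\nu^{\bs}(d\bs)+\mathrm{Const},\qquad
\Phi_{\bs}(\bs)=\int\Phi(u,\bs)\,\nu^u(du)+\mathrm{Const}.
\end{align}
\end{theorem}

See Subsection \ref{sec:proofs} of the Appendix for the proof.

\begin{remark}
Condition \eqref{eq:eps} makes explicit the smallness of $\epsilon_*$ in \citet{Jia2023}, where this number is denoted by $\epsilon_0$. Those authors suggest $\epsilon_*\ll\min_i\{\alpha_i^0,\beta_i^0\}$, and their general theory requires $\sigma_i^\epsilon$ and $e^{\epsilon/\sigma_i}$ to be integrable under the prior for $\epsilon<\epsilon_*$, which implies \eqref{eq:eps}. Some restriction is unavoidable: \eqref{eq:fixed} forces $\sigma_i$ to be inverse Gamma with shape $\alpha_i^0+\frac12$, and then its moment of that order is infinite.
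\end{remark}

\subsection{Equivalence under the parametric strategy}\label{sec:param}

Now let $\Hu=L^2(\Omega;\R)$ for a domain $\Omega\subset\R^d$, and let $\epsilon_0,\delta,\alpha>0$. In VINet, the prior and the approximate posterior of $u$ are
\begin{align}\label{eq:measures}
\begin{aligned}
\mu_0^u&=\mathcal{N}(\bar u_0,\Cz), & \Cz&=(\epsilon_0^{-1}\Id+\delta A^{\alpha/2})^{-2},\\
\nu^u&=\mathcal{N}(\bar u_p,\Cp), & \Cp&=(a\,\Id+\delta A^{\alpha/2})^{-2},
\end{aligned}
\end{align}
where the functions $\bar u_p$ and $a$ are produced by the network. Multiplication by $a$ need not commute with $A$.

\begin{assumption}\label{ass:A}
The operator $A$ is self-adjoint and has an orthonormal basis of eigenfunctions $\{e_j\}_{j\ge1}$ with eigenvalues $\lambda_j\ge0$. The numbers $\ell_j=\epsilon_0^{-1}+\delta\lambda_j^{\alpha/2}$ satisfy $\tr\Cz=\sum_j\ell_j^{-2}<\infty$.
\end{assumption}

This is implied by the hypotheses of \citet{Jia2023}: there $\lambda_j\asymp j^{2/d}$ and $\alpha>d/2$, so $\ell_j^{-2}=O(j^{-2\alpha/d})$ is summable. They also assume that $d\le3$, that $\Omega$ is bounded and smooth, that $A$ is invertible, and that the $e_j$ obey supremum and Lipschitz bounds. We use none of these further conditions.

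\begin{theorem}\label{thm:equiv}
Let Assumption \ref{ass:A} hold, and let $a\in L^\infty(\Omega)$ satisfy $a\ge\underline a>0$. Suppose that $h=\bar u_p-\bar u_0$ lies in $\Cz^{1/2}\Hu$, as is the case when both means do. Then $\Cp$ is of trace class, and the measures $\nu^u$ and $\mu_0^u$ in \eqref{eq:measures} are equivalent. More precisely,
\begin{align*}
K=\|a-\epsilon_0^{-1}\|_{L^\infty}^2\,(\tr\Cz+\tr\Cp)
+\tfrac12\|\Cz^{-1/2}h\|^2+\tfrac12\|\Cp^{-1/2}h\|^2
\end{align*}
is finite, and for all Borel sets $B\subset\Hu$ and all $t>0$,
\begin{align}\label{eq:compare}
\nu^u(B)\le e^t\mu_0^u(B)+\frac Kt,\qquad
\mu_0^u(B)\le e^t\nu^u(B)+\frac Kt.
\end{align}
\end{theorem}

The proof is also in Subsection \ref{sec:proofs}. Inverse Gamma densities and the density \eqref{eq:bayes} are strictly positive. Hence the product of $\nu^u$ with inverse Gamma laws for $\bs$ is equivalent to both $\mu_0$ and $\mu^{\bd}$, which is what the evidence lower bound of VINet requires.

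\begin{remark}\label{rem:compare}
Write $L=\Cz^{-1/2}$ and $M=\Cp^{-1/2}$. By \citet[Corollary 2.4]{Bolin2023}, once both covariances are known to have finite trace, it suffices that $h$ lies in the domain of $L$ and that $ML^{-1}$ is an invertible Hilbert--Schmidt perturbation of the identity. Since $ML^{-1}=\Id+(a-\epsilon_0^{-1})L^{-1}$, this can be checked in a few lines. That deduction is shorter on the page than ours, but all of its measure theory is inside the Feldman--H\'ajek theorem. The simplification that we claim concerns the complete argument. The first step of our proof is comparable to checking the hypotheses of the corollary. The other two steps, a projection and a scalar inequality, replace the corollary together with the spectral decomposition, the series expansions, the product criterion and the Cameron--Martin theorem behind it. Within H\'ajek's approach through marginals, the projection makes it unnecessary to diagonalize the marginal covariances or to bound their eigenvalues from below.
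\end{remark}

\begin{remark}
The sum $\sum_j\|f_j-g_j\|^2$ in the proof is the squared Hilbert--Schmidt norm in \citet[Proposition 2.3]{Pasemann2025}, written in the basis $\{e_j\}$. Biorthogonal sequences for which such a sum is finite are familiar from the theory of Bari bases \citep[Chapter VI]{Gohberg1969}. No result about such bases is needed here.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A constant coefficient}

Let $a$ be constant, let $h=0$, and put $m_j=a+\delta\lambda_j^{\alpha/2}$. The sequences in the proof of Theorem \ref{thm:equiv} are then $f_j=(\ell_j/m_j)e_j$ and $g_j=(m_j/\ell_j)e_j$. Thus
\begin{align*}
\tfrac12\|f_j-g_j\|^2=\tfrac12\Big(\frac{\ell_j}{m_j}-\frac{m_j}{\ell_j}\Big)^2
\end{align*}
is exactly the symmetrized KL divergence between the laws $\mathcal{N}(0,\ell_j^{-2})$ and $\mathcal{N}(0,m_j^{-2})$ of the $j$th centered coordinate. In this case the coordinates are independent under both measures, and the divergences add up. The proof shows that $\frac12\sum_j\|f_j-g_j\|^2$ remains an upper bound when $a$ varies and independence is lost.

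\subsection{The Neumann Laplacian on a square}

The experiments of \citet{Jia2023} take $\alpha=2$ and $A=-\Delta$ with Neumann conditions on the unit square. This operator has a kernel and the domain has corners, so the original hypotheses do not literally apply. The eigenvalues are $\pi^2(k^2+m^2)$ for integers $k,m\ge0$, and
\begin{align*}
\sum_{k,m\ge0}\big(\epsilon_0^{-1}+\delta\pi^2(k^2+m^2)\big)^{-2}<\infty.
\end{align*}
Assumption \ref{ass:A} therefore holds, and Theorem \ref{thm:equiv} covers this choice of covariances.

\section{Conclusion}\label{sec:conclusion}

We have given self-contained proofs of the two theorems that support VINet. In each case an exact algebraic relation takes the place of a general theory. For measure equivalence, it is the biorthogonality of two sequences read off from the covariances. For the mean-field problem, it is the factorization of a logarithmic density ratio. The first argument relies on both measures being Gaussian, and the second on the conjugate noise prior. They do not replace the general theories in other settings, and in particular they say nothing about when two measures are singular.

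\section{Appendix}

\subsection{Proof details}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:mf}}

\begin{proof}
Put $\gamma_i=\alpha_i^0+\frac12$ and $s_i(u)=\beta_i^0+\frac12r_i(u)$. For $\tau\in(0,\infty)^{N_d}$, define
\begin{align*}
W(\tau)=\Big(\prod_i\tau_i^{\gamma_i}\Big)\int e^{-\tau\cdot s(u)}\mu_0^u(du),
\end{align*}
and let $\nu_\tau$ be the product of the probability measures
\begin{align*}
\nu_\tau^u(du)\propto e^{-\tau\cdot s(u)}\mu_0^u(du),\qquad
\nu_\tau^{\bs}=\prod_i\IG(\gamma_i,\gamma_i/\tau_i).
\end{align*}
Under $\nu_\tau$ the mean of $1/\sigma_i$ is $\tau_i$.

\textbf{Reduction to $W$}: With respect to $\mu_0^u(du)\,d\bs$, and up to constants independent of $\tau$, the densities of $\mu^{\bd}$ and $\nu_\tau$ are
\begin{align*}
\prod_i\sigma_i^{-\gamma_i-1}e^{-s_i/\sigma_i}
\qquad\text{and}\qquad
\frac1{W(\tau)}\prod_i\sigma_i^{-\gamma_i-1}e^{-\tau_is_i-\gamma_i/(\tau_i\sigma_i)}.
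\end{align*}
Dividing, we obtain, with a constant $c$ independent of $\tau$,
\begin{align}\label{eq:ratio}
\log\frac{d\nu_\tau}{d\mu^{\bd}}(u,\bs)
=c-\log W(\tau)+\sum_i\Big(s_i(u)-\frac{\gamma_i}{\tau_i}\Big)\Big(\frac1{\sigma_i}-\tau_i\Big).
\end{align}
Let $\nu=\nu^u\otimes\nu^{\bs}$ be admissible. Its moment conditions make $s_i$ and $1/\sigma_i$ integrable, so we may choose $\tau_i=\E^{\nu}[1/\sigma_i]$. By independence, the sum in \eqref{eq:ratio} is then $\nu$-integrable with mean zero. Since $\nu$, $\nu_\tau$ and $\mu^{\bd}$ are equivalent, it follows that
\begin{align}\label{eq:pyth}
\KL(\nu\,\|\,\mu^{\bd})=\KL(\nu\,\|\,\nu_\tau)+c-\log W(\tau),
\end{align}
where both sides may be $+\infty$.

\textbf{Maximization of $W$}: Because $0\le s_ie^{-\tau\cdot s}\le1/\tau_i$, we may differentiate under the integral, and $W$ is continuously differentiable. Moreover,
\begin{align*}
0<W(\tau)\le\prod_i\tau_i^{\gamma_i}e^{-\beta_i^0\tau_i}.
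\end{align*}
Each factor on the right is bounded and tends to zero as $\tau_i\to0$ or $\tau_i\to\infty$. Hence $W$ attains its maximum in $(0,\infty)^{N_d}$. At any maximizer $\tau^*$, the equation $\partial_i\log W=0$ reads
\begin{align}\label{eq:stationary}
\frac{\gamma_i}{\tau_i^*}=\E^{\nu_{\tau^*}}[s_i]=\beta_i^0+\frac12\E^{\nu_{\tau^*}}[r_i].
\end{align}

\textbf{Identification of the minimizers}: By its definition and by \eqref{eq:stationary}, $\nu_{\tau^*}$ has the form \eqref{eq:potentials} with
\begin{align*}
\Phi_u(u)=\frac12\sum_i\tau_i^*r_i(u),\qquad
\Phi_{\bs}(\bs)=\frac12\sum_i\Big(\frac{\E^{\nu_{\tau^*}}[r_i]}{\sigma_i}+\log\sigma_i\Big).
\end{align*}
These potentials satisfy \eqref{eq:fixed}, since $1/\sigma_i$ has mean $\tau_i^*$ and $\log\sigma_i$ is integrable. They are also admissible. Indeed, $\Phi_u$ is bounded on bounded sets, and $\Phi_u\ge0$, so $\nu_{\tau^*}^u$ inherits a second moment from $\mu_0^u$. The potential $\Phi_{\bs}$ is continuous, and the required moments of $\nu_{\tau^*}^{\bs}$ are finite because $\epsilon_*\le\gamma_i$ and $\epsilon_*\le\beta_i^0\le\gamma_i/\tau_i^*$.

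By \eqref{eq:pyth}, every admissible $\nu$ satisfies $\KL(\nu\,\|\,\mu^{\bd})\ge c-\log\max W$, with equality exactly when $\nu=\nu_{\tau^*}$ for a maximizer $\tau^*$ of $W$. This proves the theorem.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
Let $L=\epsilon_0^{-1}\Id+\delta A^{\alpha/2}$, so that $Le_j=\ell_je_j$ and $\Cz=L^{-2}$. Let $V$ be multiplication by $a-\epsilon_0^{-1}$, a bounded self-adjoint operator. Then $M=L+V$ is self-adjoint on the domain of $L$, which contains $h$. Since $M\ge\underline a$, we have $\|M^{-1}\|\le1/\underline a$, and by definition $\Cp=M^{-2}$.

\textbf{A biorthogonal pair}: Define
\begin{align*}
f_j=\ell_jM^{-1}e_j=e_j-M^{-1}Ve_j,\qquad
g_j=\ell_j^{-1}Me_j=e_j+\ell_j^{-1}Ve_j.
\end{align*}
The first expressions give $\langle f_j,g_k\rangle=\langle e_j,e_k\rangle$. The second expression for $f_j$ gives $\|f_j\|\le1+\|V\|/\underline a$. Hence $\tr\Cp=\sum_j\ell_j^{-2}\|f_j\|^2$ is finite, and so is $K$. By Parseval's identity,
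\begin{align*}
\sum_j\|M^{-1}Ve_j\|^2=\sum_{j,k}\langle e_j,VM^{-1}e_k\rangle^2
=\sum_k\|VM^{-1}e_k\|^2\le\|V\|^2\tr\Cp.
\end{align*}
As $g_j-f_j=\ell_j^{-1}Ve_j+M^{-1}Ve_j$, we conclude that
\begin{align}\label{eq:close}
\sum_j\|f_j-g_j\|^2\le2\|V\|^2(\tr\Cz+\tr\Cp).
\end{align}

\textbf{Estimate of the marginals}: Fix $n$, and let $X_n(u)=\big(\ell_j\langle u-\bar u_0,e_j\rangle\big)_{j\le n}$. Define the injective map $F:\R^n\to\Hu$ by $Fx=\sum_{j\le n}x_jf_j$. The law of $X_n$ is $\mathcal{N}(0,\Id)$ under $\mu_0^u$ and $\mathcal{N}(b,G)$ under $\nu^u$, where
\begin{align*}
G=\big(\langle f_j,f_k\rangle\big)_{j,k\le n}=F^*F,\qquad
b_j=\langle Lh,e_j\rangle=\langle Mh,f_j\rangle.
\end{align*}
In particular, $|b|\le\|Lh\|$ and $b=F^*Mh$. By biorthogonality, $F^*g_j$ is the $j$th unit vector of $\R^n$ for $j\le n$. The operator $\Pi=FG^{-1}F^*$ is self-adjoint and idempotent, hence an orthogonal projection. Therefore
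\begin{align}\label{eq:bessel}
(G^{-1})_{jj}=\langle\Pi g_j,g_j\rangle\le\|g_j\|^2,\qquad
b^TG^{-1}b=\langle\Pi Mh,Mh\rangle\le\|Mh\|^2.
\end{align}
Let $p$ and $q$ be the densities of $\mathcal{N}(0,\Id)$ and $\mathcal{N}(b,G)$. Then $2\log(q/p)$ equals $|x|^2-(x-b)^TG^{-1}(x-b)$ plus a constant, and the constant integrates to zero against $q-p$. Taking second moments and using \eqref{eq:bessel}, $\langle f_j,g_j\rangle=1$ and \eqref{eq:close}, we get
\begin{align}\label{eq:J}
\begin{split}
2\int_{\R^n}(q-p)\log\frac qp\,dx
&=\tr G+\tr G^{-1}-2n+|b|^2+b^TG^{-1}b\\
&\le\sum_{j\le n}\big(\|f_j\|^2+\|g_j\|^2-2\big)+\|Lh\|^2+\|Mh\|^2\\
&=\sum_{j\le n}\|f_j-g_j\|^2+\|Lh\|^2+\|Mh\|^2\le2K.
\end{split}
\end{align}

\textbf{Comparison of null sets}: For every $t>0$ we have, pointwise,
\begin{align*}
q\le e^tp+\frac1t(q-p)\log\frac qp.
\end{align*}
Indeed, the last term is always nonnegative, and it exceeds $q-p$ where $q>e^tp$. Integrating over a Borel set $E\subset\R^n$ and using \eqref{eq:J} gives the first inequality of \eqref{eq:compare} for $B=X_n^{-1}(E)$. The second follows by exchanging $p$ and $q$, which leaves the integral in \eqref{eq:J} unchanged.

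As $n$ and $E$ vary, the sets $X_n^{-1}(E)$ form an algebra that generates the Borel $\sigma$-algebra of the separable space $\Hu$. Both inequalities are preserved under increasing unions and decreasing intersections, so by the monotone class theorem they hold for all Borel sets. Finally, if one of $\mu_0^u(B)$ and $\nu^u(B)$ is zero, then \eqref{eq:compare} bounds the other by $K/t$ for every $t>0$, so it is zero too.
\end{proof}

\end{document}
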